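# Two-group classification by parallel hyperplanes: Pareto optimality for sensitivity and specificity in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperplanes that are Pareto-optimal for the two class margins are known to be parallel to the SVM hyperplane. We study the corresponding question for the true sensitivity and specificity, when two populations in $\mathbb R^p$ share an arbitrary log-concave shape and differ by a translation. For all but a fraction $p^{-10}$ of the standardized directions of translation, one family of parallel hyperplanes asymptotically dominates every rule, linear or not, that depends on $o(\sqrt p/\log^5p)$ linear features. The exponent $1/2$ is optimal. For smooth densities, or for rules evaluated with a fixed margin, the bound rises to $o(p/\log^{10}p)$ features. The soft-margin SVM finds such a family.

These results follow from a new form of the central limit theorem for convex sets. A typical one-dimensional marginal is nearly independent, in total variation, of *every* marginal of dimension $o(\sqrt p/\log^5p)$ orthogonal to it.

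*Keywords:* Multiple objective programming; Support vector machines; ROC curve; Log-concave distributions; Central limit theorem; Stochastic localization

## 1. Introduction

When the two kinds of classification error have different costs, it is common to train one support vector machine (SVM) [1] and then move its intercept along the ROC curve. Carrizosa and Martin-Barragan [2] gave a geometric reason for this practice: if the margins of the two classes are separate objectives, all Pareto-optimal hyperplanes are parallel to the SVM hyperplane. Margins, however, are a proxy. A decision maker needs to know whether these hyperplanes are Pareto-optimal for sensitivity and specificity in the population, and how complex a classifier must be to improve on them.

For Gaussian populations with a common covariance matrix, the Neyman–Pearson lemma shows that one parallel family is optimal. Recent high-dimensional analyses of the shifted SVM [3,4] also concern Gaussian mixtures. In general the answer is negative. The optimal normal vector rotates when the covariances are not proportional [5], and retraining for each cost may give a better ROC curve [6]. Even if one population is a translate of the other, a nonlinear rule may be almost perfect while every hyperplane is poor.

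We answer the question, up to logarithmic factors, for translates of a log-concave law in a typical direction. Our main result is that about $\sqrt p$ linear features are needed to improve noticeably on the parallel family at any point of the ROC curve. The features may be chosen with full knowledge of the populations, and combined in any measurable way. For the uniform law on a cube, slightly more than $\sqrt p$ features give almost perfect classification. If the log-density has bounded Hessian, or the competing rule must classify with a fixed margin, the number needed is $p$ up to logarithmic factors.

The closest earlier results concern projections of high-dimensional laws. Most projections are nearly Gaussian [7]. For log-concave laws, Klartag proved this in total variation for random subspaces of dimension a small power of $p$ [8,9]; see [10–12] for later developments. Those theorems concern typical marginals, whereas a competing classifier will select exceptional ones. Hall and Li [13] and Leeb [14] condition on one typical projection and allow a second projection to be arbitrary, but they control only its conditional mean and variance. Theorem 6 below controls the whole joint law of one typical projection and $m$ arbitrary ones, in the optimal range of $m$ up to logarithms.

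Section 2 introduces the model. Section 3 treats known populations, and Section 4 treats the SVM built from a training sample. The examples in Section 5 show that the exponents cannot be improved, and Section 6 concludes.

## 2. The problem

Let $X$ be a random vector in $\mathbb R^p$, $p\ge2$, with density $e^{-U}$, where $U:\mathbb R^p\to(-\infty,+\infty]$ is convex. Such a law is called *log-concave*. We assume that $X$ is *isotropic*, that is, it has mean zero and identity covariance. No symmetry or independence is assumed. Let $L\in[1,+\infty]$ be the smallest value for which $L\|x\|^2/2-U(x)$ is finite and convex, with $L=+\infty$ if there is none.

The predictor vectors in the classes $-1$ and $1$ are distributed as
$$X^{-}=\mu+\Sigma^{1/2}X,\qquad X^{+}=\mu+\Sigma^{1/2}(X+\Delta\theta),\tag{1}$$
where $\Sigma$ is positive definite, $\Delta>0$ and $\|\theta\|=1$. Except in Section 4, we use standardized coordinates, in which $\mu=0$ and $\Sigma=I$. The halfspaces
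$$R_z=\{x:\theta^\top x>z\},\qquad z\in\mathbb R,$$
are then those defined by Fisher's linear discriminant.

**Definition 1.** A *rule* is a Borel set $R\subset\mathbb R^p$, whose points are allocated to class $1$. A function has *width* at most $m$ if it depends on $x$ only through $m$ linear forms. The width of a rule is that of its indicator function.

A halfspace has width one. An oblique tree with $m$ splits has width at most $m$. So does a neural network of any depth with $m$ units in its first layer, and so does any rule using only $m$ of the variables.

**Definition 2.** For $\gamma\in[0,1]$, let $\mathcal B(x,\gamma)$ be the closed ball of radius $\gamma$ around $x$ in standardized coordinates. The *sensitivity* and *specificity* of $R$ *with margin* $\gamma$ are
$$\mathrm{se}_\gamma(R)=P\{\mathcal B(X^+,\gamma)\subset R\},\qquad \mathrm{sp}_\gamma(R)=P\{\mathcal B(X^-,\gamma)\cap R=\emptyset\}.$$

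The value $\gamma=0$ gives the usual notions. We study the biobjective problem
$$\begin{aligned}\max\ &\{\mathrm{se}_\gamma(R),\ \mathrm{sp}_\gamma(R)\}\\ \text{s.t. }\ &R\text{ has width at most }m.\end{aligned}\tag{2}$$
We will show that the halfspaces $R_z$ dominate all its feasible solutions, up to a constant multiple of
$$\varepsilon(m,\gamma)=\Big(\sqrt{m/p}\ \min\{\sqrt m,\ L,\ 1/\gamma\}\ \log^5p\Big)^{1/2}.\tag{3}$$

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $Z$ and $G$ denote standard Gaussians in $\mathbb R$ and $\mathbb R^p$, independent of everything else, and $\Phi$ is the distribution function of $Z$. Sets of directions are measured by the uniform probability on the sphere. We assume that $p$ exceeds an absolute constant, since otherwise Theorems 6 and 7 hold trivially for every $\theta$.

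## 3. The case of known populations

We use three groups of known facts.

**(F1)** A log-concave law $\nu$ on $\mathbb R^p$ satisfies $\operatorname{Var}_\nu F\le C_P\,E_\nu\|\nabla F\|^2$, with best constant $C_P\le C\|\operatorname{Cov}\nu\|\log p$ [15]. If $\nu$ is $t$-strongly log-concave, meaning that its density times $e^{t\|x\|^2/2}$ is log-concave, then $\|\operatorname{Cov}\nu\|\le C_P\le1/t$ [16].

**(F2)** Marginals and convolutions of log-concave laws are log-concave. If $q$ is an isotropic log-concave density on $\mathbb R^k$, its one-dimensional marginals have fourth moment at most $C$, and $q(y)\ge e^{-Ck}\sup q$ for $\|y\|\le1/9$ [17, Section 5].

**(F3)** (Stochastic localization [18–20].) Let $\nu$ be strongly log-concave, and let $\nu_{t,h}$ be the probability proportional to $e^{h^\top x-t\|x\|^2/2}\nu(dx)$. Denote its mean by $a(t,h)$ and its covariance by $A(t,h)=\nabla_ha(t,h)$. For a standard Brownian motion $B$, the equation
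$$h_t=w+\int_0^ta(s,h_s)\,ds+B_t$$
has a Lipschitz drift and a unique solution, which is continuously differentiable in $w$. The solution has the law of $(w+tX_w+B_t)_{t\ge0}$, where $X_w\sim\nu_{0,w}$ is independent of $B$. In this representation, $a(t,h_t)$ is the conditional mean of $X_w$ given $(h_s)_{s\le t}$.

For $w=0$, write $a_t=a(t,h_t)$, $A_t=A(t,h_t)$ and
$$T_t(u)=\int u^\top(x-a_t)\,(x-a_t)(x-a_t)^\top\,\nu_{t,h_t}(dx).$$
Then $T_t(u)v=T_t(v)u$, and
$$da_t=A_t\,dB_t,\qquad dA_t=T_t(dB_t)-A_t^2\,dt.\tag{4}$$

We first regularize $X$. Multiply its density by $e^{-\|x\|^2/(2p^4)}$, normalize, and subtract the mean. Call the resulting vector $X^\circ$, and put
$$W=X^\circ+G/p^2.$$

**Lemma 3.** *We have $\|\operatorname{Cov}X^\circ-I\|\le Cp^{-2}$. Moreover, for every $p\times k$ matrix $V$ with orthonormal columns:*

(1) *The total variation distance between $V^\top W$ and $V^\top X$ is at most $C/\sqrt p$.*

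(2) *$V^\top W$ has a smooth density $e^{-\psi}$ with $0\preceq\nabla^2\psi\preceq L'I$, where $L'=\min\{2L,p^4\}$.*

(3) *There is a convex body $K\subset\mathbb R^k$ on which $\psi\le\min\psi+Ck$, and whose gauge $g_K(y)=\inf\{s>0:y\in sK\}$ satisfies $g_K\le C\|\cdot\|$ and $Eg_K(V^\top W)\le2$.*

**Proof.** The normalized weight applied to the density differs from $1$ by at most $C(\|x\|^2+p)/p^4$. Since $E\|X\|^4\le Cp^2$, the reweighting changes the law in total variation, the mean and the covariance by at most $Cp^{-2}$ each.

Let $q$ be the density of $V^\top X$, and let $v\in\mathbb R^k$ have $s=9\|v\|\in(0,1)$. By log-concavity and (F2),
$$q((1-s)y+v)\ge q(y)^{1-s}q(v/s)^s\ge e^{-Cks}q(y).$$
The same lower bound holds for $q((1-s)y)$. Integration gives
$$\int\min\{q(x+v),q(x)\}\,dx\ge(1-s)^ke^{-Cks}.$$
Thus any translation by $v$ moves $q$ by at most $Ck\|v\|$ in total variation. The recentering and the Gaussian term together form an independent translation of expected length at most $Cp^{-3/2}$. This proves part (1).

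The vector $V^\top W$ is log-concave by (F2). Integrals of log-convex functions are log-convex, by Hölder's inequality. Hence an upper bound on the Hessian of a negative log-density is preserved under marginals and convolutions. The bound is $L+p^{-4}$ for $X^\circ$ and $p^4$ for $G/p^2$, which proves part (2).

The vector $Y=V^\top W$ is centered, with covariance between $I/2$ and $2I$. By (F2), there is a constant $C_0\ge1$ such that $\psi\le\min\psi+C_0k$ on the ball of radius $1/13$. The set $K=\{\psi\le\psi(0)+C_0k\}$ contains this ball, and $\psi\le\min\psi+2C_0k$ on $K$.

If $g_K(y)\ge1$, convexity gives $\psi(y)-\psi(0)\ge C_0k\,g_K(y)$. Therefore $g_K\le1+(\psi-\min\psi)/k$ everywhere. Finally, if $y_*$ minimizes $\psi$, integration by parts gives
$$E\psi(Y)-\psi(y_*)\le E[(Y-y_*)^\top\nabla\psi(Y)]=k.\qquad\square$$

The next inequality is standard; compare [21].

**Lemma 4.** *Let $N_t=\sum_i\int_0^tS_{i,s}\,dB^i_s$, where the $S_{i,s}$ are predictable symmetric $p\times p$ matrices with $\sum_iS_{i,s}^2\preceq vI$. Then*
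$$P\Big\{\sup_{s\le t}\|N_s\|\ge r\Big\}\le2p\,e^{-r^2/(2vt)}.$$
*In particular, for fixed matrices with $\sum_iS_i^2\preceq vI$, the $L^{\log p}$ norm of $\|\sum_iG_iS_i\|^2$ is at most $Cv\log p$.*

**Proof.** The second derivative of $\operatorname{tr}\exp$ at $N$ in direction $S$ is at most $\operatorname{tr}(e^NS^2)$, as one sees by diagonalizing $N$. By Itô's formula, $e^{-\lambda^2vs/2}\operatorname{tr}e^{\lambda N_s}$ is a nonnegative supermartingale. Apply the maximal inequality with $\lambda=\pm r/(vt)$. The last assertion follows by integrating the tail at $t=1$. $\square$

We now show that, in a typical direction, $W$ satisfies the Gaussian integration-by-parts formula with a remainder $\xi$. This remainder need not be short, but every low-dimensional projection of it is.

Several ingredients of the proof are borrowed. Differentiating the flow in (F3) with respect to its starting point comes from Klartag and Lehec [20], and related integration-by-parts formulas appear in [22]. The decomposition in Step 3 is due to Maurey; see [23]. The comparison in Step 4 is due to Bizeul and Klartag [24], and we include a proof.

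**Lemma 5.** *There is a set $\Theta$ of directions, of measure at least $1-p^{-10}$ and depending only on the law of $X$, with the following property. For each $\theta\in\Theta$, one can define $W$ jointly with a vector $\xi$, with $\|\xi\|\le3p^4$, so that:*

(1) *For every $C^1$ function $F$ with $EF(W)^2<\infty$ and $E\|\nabla F(W)\|<\infty$,*
$$E[\theta^\top W\,F(W)]=E[(\theta+\xi)^\top\nabla F(W)].$$

(2) *For every convex, positively homogeneous $\varphi$ with $0\le\varphi\le\|\cdot\|$, and either sign,*
$$P\{\varphi(\pm\xi)>\rho\,(1+E\varphi(W))\}\le4p^{-40},\qquad\rho=\frac{C\log^4p}{\sqrt p}.$$

**Proof.** *Step 1: the identity.* Apply (F3) to the law of $X^\circ$, and put $t_1=p^4$. For $w=0$, the vector $h_{t_1}/t_1$ has the law of $W$, and we take it as $W$. The derivative $M_t$ of $h_t$ with respect to $w$ at $w=0$ satisfies
$$M_t'=A_tM_t,\qquad M_0=I.$$
By (F1), $\|A(t,h)\|\le1/(t+p^{-4})$. Hence $\|M_t\|\le1+p^4t$, and the same bound holds for the derivative at every $w$.

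For compactly supported $F$, differentiate
$$EF(h_{t_1}/t_1)=EF(X_w+G/p^2+w/p^4)$$
at $w=0$ in direction $\theta$. The left side gives $E[\nabla F(W)^\top M_{t_1}\theta]/t_1$. Since $X^\circ$ is centered, the right side gives
$$E[\theta^\top X^\circ F(W)]+p^{-4}E[\theta^\top\nabla F(W)]=E[\theta^\top W\,F(W)],$$
by Gaussian integration by parts. Thus part (1) holds with $\xi=M_{t_1}\theta/t_1-\theta$. As $\|\xi\|\le3p^4$, a cutoff extends it to the stated class of functions.

By (4), the drift terms in the differential of $A_tM_t\theta$ cancel:
$$d(A_tM_t\theta)=T_t(M_t\theta)\,dB_t.$$
Integrating twice, we obtain
$$\xi=(A_0-I)\theta+\frac{\theta}{t_1}+\int_0^{t_1}\Big(1-\frac t{t_1}\Big)T_t(M_t\theta)\,dB_t.\tag{5}$$
The first two terms have norm at most $Cp^{-2}$.

*Step 2: the integrand is small for typical $\theta$.* Put $\kappa_t=2\|A_t\|\,C_P(\nu_{t,h_t})^{1/2}$. For symmetric $S$, the variance of $(x-a_t)^\top S(x-a_t)$ under $\nu_{t,h_t}$ is at most $4C_P\|A_t\|\|S\|_F^2$. The Cauchy–Schwarz inequality then gives $\|T_t(u)\|_F\le\kappa_t\|u\|$.

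For any matrix $M$, symmetry gives $u^\top\sum_iT_t(Me_i)^2u=\|T_t(u)M\|_F^2$, where the $e_i$ are the coordinate vectors. Therefore
$$\sum_iT_t(Me_i)^2\preceq\kappa_t^2\|M\|^2I.\tag{6}$$

Let $\tau$ be the first time at which $\|A_t-I\|\ge1/2$, and let $t_0=c/\log^2p$. Before $\tau$, we have $\kappa_t^2\le C\log p$ by (F1). If $\tau\le t_0$, the martingale part of $A_\tau$ in (4) has norm at least $1/4$. Lemma 4 and (6) show that, for sufficiently small $c$,
$$P\{\tau\le t_0\}\le p^{-50}.\tag{7}$$

Suppose that $\tau>t_0$. For $t\le t_0$ we have $\|M_t\|\le2$. For $t\ge t_0$, (F1) gives $\|M_t\|\le2t/t_0$ and $\kappa_t\le2t^{-3/2}$. Consequently,
$$\int_0^{t_1}\kappa_t^2\|M_t\|^2dt\le Ct_0\log p+16\,t_0^{-2}\log(t_1/t_0)\le C\log^5p.\tag{8}$$

The processes $T_t$ and $M_t$ do not depend on $\theta$. Fix a Brownian path with $\tau>t_0$, and take $\theta=G/\|G\|$, which is independent of $\|G\|$. By Lemma 4 and (6), the $L^{\log p}$ norm of $\|T_t(M_t\theta)\|^2$ over the sphere is at most $C\kappa_t^2\|M_t\|^2(\log p)/p$.

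By Minkowski's inequality, (8) and Markov's inequality, the bound
$$\int_0^{t_1}\|T_t(M_t\theta)\|^2dt<\delta^2,\qquad\delta=\frac{C\log^3p}{\sqrt p},\tag{9}$$
fails on a set of directions of measure at most $p^{-50}$, if $C$ is large enough. By (7), its joint probability of failure in $(\theta,B)$ is at most $2p^{-50}$.

Let $\Theta$ consist of the directions for which (9) fails with probability at most $2p^{-40}$. By Fubini's theorem and Markov's inequality, its measure is at least $1-p^{-10}$.

*Step 3: comparison of $\xi$ with a Gaussian.* Fix $\theta\in\Theta$. Let $\xi'$ be the stochastic integral in (5), stopped when the running integral in (9) reaches $\delta^2$. Its quadratic variation matrix $\Gamma$ satisfies $\Gamma\preceq\delta^2I$. Hence $E\exp(iu^\top\xi'+u^\top\Gamma u/2)=1$ for every $u$. It follows that both vectors
$$\xi'\pm(\delta^2I-\Gamma)^{1/2}G$$
have the law of $\delta G$, and $\xi'$ is their average.

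Since $\varphi$ is convex and $1$-Lipschitz, Gaussian concentration gives
$$P\big\{\varphi(\pm\xi')>\delta\big(E\varphi(G)+10\sqrt{\log p}\big)\big\}\le2p^{-50}.\tag{10}$$

*Step 4: comparison of a Gaussian with $W$.* Let $\bar A_t=A_t$ for $t\le\tau$ and $\bar A_t=I$ afterwards, and put $\bar a_t=\int_0^t\bar A_s\,dB_s$. The function
$$u(t,x)=E\varphi\big(x+\tfrac12\sqrt{t_0-t}\,G\big)$$
is convex in $x$. The drift of $u(t,\bar a_t)$ is $\frac12\operatorname{tr}[(\bar A_t^2-I/4)\nabla^2u]\ge0$. Thus $\frac12\sqrt{t_0}\,E\varphi(G)\le E\varphi(\bar a_{t_0})$.

By (7), $E\|\bar a_{t_0}-a_{\tau\wedge t_0}\|^2\le pt_0P\{\tau\le t_0\}\le1$. Jensen's inequality gives $E\varphi(a_{\tau\wedge t_0})\le E\varphi(X^\circ)\le E\varphi(W)$. Therefore
$$E\varphi(G)\le C(1+E\varphi(W))\log p.$$
Together with (5), (9) and (10), this proves part (2). $\square$

Given $\theta$, replace the component of $X$ along $\theta$ by an independent Gaussian:
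$$\tilde X=X+(Z-\theta^\top X)\theta.$$
The next theorem shows that functions of small width cannot detect this change.

**Theorem 6.** *Let $\theta\in\Theta$, $m\ge1$ and $\gamma\in[0,1]$. Let $f:\mathbb R^p\to[0,1]$ be a Borel function of width at most $m$, assumed $(1/\gamma)$-Lipschitz if $\gamma>0$. Then*
$$|Ef(X)-Ef(\tilde X)|\le C\varepsilon(m,\gamma).$$
*In particular, simultaneously for all $p\times m$ matrices $V$ with $V^\top\theta=0$,*
$$d_{TV}\big((\theta^\top X,V^\top X),\,(Z,V^\top X)\big)\le C\Big(\frac{m\log^5p}{\sqrt p}\Big)^{1/2}.$$

**Proof.** Write $f(x)=f_0(V^\top x)$, where $V$ now has $k\le m+1$ orthonormal columns, the first being $\theta$. Put $Y=V^\top W=(Y_1,Y')$ and $\zeta=V^\top\xi$, and take $\psi$ and $K$ from Lemma 3. By part (1) of that lemma, it suffices to compare $Y$ with $(Z,Y')$.

Lemma 5(1) gives
$$E[Y_1g(Y)-\partial_1g(Y)]=E[\zeta^\top\nabla g(Y)].\tag{11}$$
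Apply Lemma 5(2) to $c\,g_K(V^\top x)$, $|\theta^\top x|$ and $\|V^\top x\|$. The event $\mathcal E$ on which
$$g_K(\pm\zeta)\le C\rho,\qquad|\zeta_1|\le C\rho,\qquad\|\zeta\|\le C\rho\sqrt k,\qquad|Z|\le10\sqrt{\log p}\tag{12}$$
then satisfies $P(\mathcal E^c)\le Cp^{-40}$.

*Step 1: a rotation.* Let $e^{-\Psi}$ be the density of $(Y,Z)$, so that $\Psi(y,z)=\psi(y)+z^2/2+\text{const}$. Let $O_\alpha$ fix $y'$ and send $(y_1,z)$ to
$$(y_1\cos\alpha-z\sin\alpha,\ y_1\sin\alpha+z\cos\alpha).$$
Define
$$\Psi_\alpha=\Psi\circ O_\alpha,\qquad u_\alpha=e^{(\Psi-\Psi_\alpha)/2},\qquad H(\alpha)=\int e^{-(\Psi+\Psi_\alpha)/2}.$$
Inside expectations, functions are evaluated at $(Y,Z)$. We have $Eu_\alpha^2=1$ and $H(\alpha)=Eu_\alpha\le1=H(0)$.

The $y$-marginal of $e^{-\Psi_{\pi/2}}$ is the law of $(Z,Y')$. The usual inequality between total variation and Hellinger distance gives
$$d_{TV}(Y,(Z,Y'))\le\sqrt{2(1-H(\pi/2))}.\tag{13}$$

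Now differentiate $H(\alpha+s)=\int e^{-(\Psi_{-s}+\Psi_\alpha)/2}$ at $s=0$. This is legitimate, as are the integrations by parts below, because $e^{-\Psi}$ decays exponentially and $\nabla\Psi$ is Lipschitz. We find
$$H'(\alpha)=\tfrac12E[Z(Y_1-\partial_1\psi)u_\alpha]=\tfrac12E[Z(Y_1u_\alpha-\partial_1u_\alpha)].$$

Put $D=\|\nabla(\Psi-\Psi_\alpha)\|$. Since $O_\alpha$ moves only two coordinates, at $x=(y,z)$ we have
$$\begin{aligned}D&=\|O_\alpha\nabla\Psi(x)-\nabla\Psi(O_\alpha x)\|\\&\le2(|\partial_1\psi|+|z|)+2L'(|y_1|+|z|).\end{aligned}$$
Integration by parts gives $E(\partial_1\psi)^2=E\partial_{11}\psi\le L'$ and $E(\partial_1\psi)^4=3E[(\partial_1\psi)^2\partial_{11}\psi]\le3L'^2$. Hence
$$(E|ZD|^4)^{1/4}\le CL'.\tag{14}$$

In particular, (11) applies to $u_\alpha(\cdot,z)$ for almost every $z$. Writing $v=(\zeta,0)$, we obtain
$$H'(\alpha)=\tfrac14E\big[Z\,u_\alpha\,v^\top\nabla(\Psi-\Psi_\alpha)\big].\tag{15}$$
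By Hölder's inequality and (14), the event $\mathcal E^c$ contributes at most $Cp^4L'p^{-10}\le Cp^{-2}$ in absolute value.

*Step 2: the bound without smoothness.* On $\mathcal E$, there is $\rho'=C\rho$ such that the four points $\pm v/\rho'$ and $\pm O_\alpha v/\rho'$ lie in $K\times[-1,1]$. This follows from (12), from $\|O_\alpha v-v\|\le2|\zeta_1|$, and from $g_K\le C\|\cdot\|$.

On $K\times[-1,1]$ we have $\Psi\le\min\Psi+Ck$. Convexity therefore gives, for every $x$,
$$(\pm v/\rho'-x)^\top\nabla\Psi(x)\le\Psi(\pm v/\rho')-\Psi(x)\le Ck,$$
and the same holds for $\Psi_\alpha$. Thus
$$|v^\top\nabla(\Psi-\Psi_\alpha)(x)|\le\rho'\big(x^\top\nabla(\Psi+\Psi_\alpha)(x)+Ck\big).$$
The right side is nonnegative and does not involve $\zeta$. Moreover,
$$\int x^\top\nabla(\Psi+\Psi_\alpha)\,e^{-(\Psi+\Psi_\alpha)/2}\,dx=2(k+1)H(\alpha)\le2(k+1).$$
Hence $\mathcal E$ contributes at most $Ck\rho\sqrt{\log p}$ to (15) in absolute value.

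*Step 3: the bound with smoothness.* By (12), (14) and the Cauchy–Schwarz inequality, the same contribution is also at most $CL\rho\sqrt k$. Combining the two bounds gives $|H'(\alpha)|\le C\varepsilon(m,0)^2$. By (13), this proves the theorem for $\gamma=0$.

*Step 4: Lipschitz functions.* Let $\gamma>0$. By mollification we may assume that $f_0$ is smooth. The classical solution of Stein's equation $y_1g-\partial_1g=f_0(y)-Ef_0(Z,y')$ is
$$g(y)=\int_0^1\frac{E\big[Zf_0(sy_1+\sqrt{1-s^2}\,Z,\ y')\big]}{\sqrt{1-s^2}}\,ds.$$
It is bounded and $(2/\gamma)$-Lipschitz. By (11), (12) and $\|\zeta\|\le3p^4$,
$$|Ef_0(Y)-Ef_0(Z,Y')|\le\frac2\gamma E\|\zeta\|\le\frac{C\rho\sqrt k}{\gamma}.$$
The left side is at most $1$, so it is also bounded by the square root of the right side. This supplies the remaining term in (3). $\square$

We can now describe the Pareto frontier of Problem (2).

**Theorem 7.** *Let $\theta\in\Theta$. For all $\Delta>0$ and $z\in\mathbb R$,*
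$$|\mathrm{sp}_0(R_z)-\Phi(z)|+|\mathrm{se}_0(R_z)-\Phi(\Delta-z)|\le C\varepsilon(1,0).\tag{16}$$
*Moreover, for every $\Delta>0$, $m\ge1$, $\gamma\in[0,1]$ and every rule $R$ of width at most $m$, there is $z\in\mathbb R$ such that*
$$\begin{aligned}\mathrm{se}_\gamma(R)&\le\mathrm{se}_0(R_z)+C\varepsilon(m,\gamma),\\ \mathrm{sp}_\gamma(R)&\le\mathrm{sp}_0(R_z)+C\varepsilon(m,\gamma).\end{aligned}\tag{17}$$

**Proof.** Theorem 6, applied to halfspaces with normal $\theta$, gives (16).

Let $f$ be the indicator of $R$ if $\gamma=0$, and let $f=(1-\operatorname{dist}(\cdot,R)/\gamma)_+$ otherwise. Then
$$\mathrm{se}_\gamma(R)\le Ef(X+\Delta\theta),\qquad\mathrm{sp}_\gamma(R)\le1-Ef(X).$$
Both $f$ and $f(\cdot+\Delta\theta)$ satisfy the hypotheses of Theorem 6. We may therefore replace $X$ by $\tilde X$ in both bounds, at a cost of $C\varepsilon(m,\gamma)$.

The likelihood ratio of $\tilde X+\Delta\theta$ with respect to $\tilde X$ is $e^{\Delta\theta^\top x-\Delta^2/2}$. Choose $z\in[-\infty,+\infty]$ with $\Phi(z)=1-Ef(\tilde X)$. The Neyman–Pearson lemma gives $Ef(\tilde X+\Delta\theta)\le\Phi(\Delta-z)$. Now (17) follows from (16) and $\varepsilon(1,0)\le\varepsilon(m,\gamma)$. An infinite $z$ can be replaced by a finite one after increasing $C$. $\square$

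The error in (17) tends to zero for every log-concave law when $m=o(\sqrt p/\log^5p)$. If $L$ or $1/\gamma$ is bounded, it tends to zero when $m=o(p/\log^{10}p)$. In these ranges, one direction serves all misclassification costs and prior probabilities.

## 4. The case of a training sample

We return to the original coordinates in (1). Suppose that the training sample contains a set $I_c$ of $n_c$ independent draws from each class $c\in\{-1,1\}$, and put $n=n_1+n_{-1}$. After eliminating the slack variables, the soft-margin problem considered in [2] is
$$\min_{\omega,\beta}\ \|\omega\|^2+\sum_{c=\pm1}C_c\sum_{u\in I_c}\ell\big(c(\omega^\top x^u+\beta)\big),\qquad\ell(t)=(1-t)_+^2.\tag{18}$$
Let $(\hat\omega,\hat\beta)$ solve it, and put $\hat R_\beta=\{x:\hat\omega^\top x+\beta>0\}$. The Pareto-optimal solutions for the margins have $|\beta-\hat\beta|<1$ [2, Theorem 7]. Here we let $\beta$ range over $\mathbb R$, so as to trace the whole ROC curve.

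**Theorem 8.** *Consider a sequence of models (1) with $p\to\infty$, $\theta\in\Theta$, and the eigenvalues of $\Sigma$ bounded away from zero. Let $\Delta,C_1,C_{-1}>0$ be fixed. Assume that $n/p\to\infty$, $n_c/n\to\pi_c>0$ and $\varepsilon(m,\gamma)\to0$. Then there are random numbers $\eta_p$, tending to zero in probability, such that every rule $R$ of width at most $m$ admits an intercept $\beta$ with*
$$\mathrm{se}_\gamma(R)\le\mathrm{se}_0(\hat R_\beta)+\eta_p,\qquad\mathrm{sp}_\gamma(R)\le\mathrm{sp}_0(\hat R_\beta)+\eta_p.$$

**Proof.** For $(a,b)\in\mathbb R^2$, define
$$J(a,b)=C_1\pi_1E\ell(a(Z+\Delta)+b)+C_{-1}\pi_{-1}E\ell(-aZ-b).$$
Every positive combination of $\ell(t)$ and $\ell(-t)$ is strictly convex and coercive. Writing both expectations as integrals over the real line shows that $J$ has the same properties. Let $(a_*,b_*)$ be its minimizer and $J_*$ its minimum.

The minimizer $b_0$ of $J(0,\cdot)$ lies in $(-1,1)$, and $\partial_aJ(0,b_0)=C_1\pi_1\Delta\,\ell'(b_0)<0$. Hence $a_*>0$.

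Define $J_r$ in the same way, with $\ell_r=\min\{\ell,r\}$ in place of $\ell$, and let $r\to\infty$. By Fatou's lemma, $\liminf J_r(a_r,b_r)\ge J(a,b)$ when $(a_r,b_r)\to(a,b)$. If instead $\|(a_r,b_r)\|\to\infty$, then along a further subsequence of any subsequence, $|a_rt+b_r|\to\infty$ for all but at most one $t$. In that case $J_r(a_r,b_r)\to\infty$.

Thus, for each neighborhood $\mathcal U$ of $(a_*,b_*)$, there are $d>0$ and numbers $d_r\to0$ such that, for all large $r$,
$$J_r\ge J_*-d_r+d\,\mathbf 1_{\mathbb R^2\setminus\mathcal U}.\tag{19}$$

In standardized coordinates, write the SVM score as $a\theta^\top x+v^\top x+b$, with $v\perp\theta$. Compare it with the score $a_*\theta^\top x+b_*$. The penalty for the latter is $a_*^2\|\Sigma^{-1/2}\theta\|^2=O(1)$. By (16) and the fourth-moment bound in (F2), its objective value in (18), divided by $n$, tends to $J_*$ in probability. The normalized empirical loss of the SVM is therefore at most $J_*+o_P(1)$.

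Fix $r$. In each class, the empirical probabilities of all halfspaces converge uniformly, at rate $O_P(\sqrt{p/n})$ [25]. Since $\ell_r$ is bounded and monotone, its empirical means converge uniformly over affine scores. Theorem 6, with $m=1$, allows us to replace $X$ by $\tilde X$, again uniformly. Hence
$$E_XJ_r(a,\ b+v^\top X)\le J_*+o_P(1).$$

Use (19), and let first $p$ and then $r$ tend to infinity. We obtain $(a,b+v^\top X)\to(a_*,b_*)$ in probability. Since $v^\top\theta=0$, the SVM score of a new object from either class differs from $a_*\theta^\top x+b_*$ by $o_P(1)$.

The two limiting score distributions are normal with variance $a_*^2>0$, so their distribution functions are approached uniformly. For $\beta=\hat\beta-b_*-a_*z$, it follows that
$$\big(\mathrm{sp}_0(\hat R_\beta),\ \mathrm{se}_0(\hat R_\beta)\big)\longrightarrow\big(\Phi(z),\ \Phi(\Delta-z)\big)$$
in probability, uniformly in $z$. Theorem 7 completes the proof. $\square$

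The limiting curve does not depend on $C_1$ or $C_{-1}$. In this model, retraining with different class penalties asymptotically gains nothing over moving the intercept.

## 5. Illustrative examples

**Example 9** (The order $\sqrt p$ is optimal). Let $X$ be uniform on $[-\sqrt3,\sqrt3]^p$, and fix $\Delta>0$. Consider the rule of width $m\le p$ given by
$$R=\Big\{x:\max_{j\le m}|x_j|>\sqrt3\Big\}.$$
It has $\mathrm{sp}_0(R)=1$ and
$$1-\mathrm{se}_0(R)=\prod_{j\le m}\Big(1-\frac{\Delta|\theta_j|}{2\sqrt3}\Big)_+\le\exp\Big(-\frac{\Delta}{2\sqrt3}\sum_{j\le m}|\theta_j|\Big).$$
For a uniform direction and $m\to\infty$, the law of large numbers gives $(\sqrt p/m)\sum_{j\le m}|\theta_j|\to\sqrt{2/\pi}$ in probability. Thus $R$ is asymptotically perfect for most directions whenever $m/\sqrt p\to\infty$.

In contrast, for $\theta\in\Theta$, Theorem 7 shows that every rule of width $o(\sqrt p/\log^5p)$ has
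$$\min\{\mathrm{se}_0,\mathrm{sp}_0\}\le\Phi(\Delta/2)+o(1).$$
For $\Delta=1$, the best value of this minimum rises from about $0.69$ to $1$ at width $p^{1/2+o(1)}$.

**Example 10** (Smooth laws can be exploited with $p$ features). Let the coordinates of $X$ be independent, with the logistic density $e^{-u}$ of variance one. Then $L=\pi^2/6$, and $Eu'(X_1)^2=Eu''(X_1)=\pi^2/9$. Consider the score $S(x)=\sum_j\theta_ju'(x_j)$.

The function $u'$ and its derivatives are bounded. For fixed $\Delta$ and $\max_j|\theta_j|\to0$, Taylor's formula and the Lindeberg theorem show that $S$ has limiting laws $N(0,\pi^2/9)$ and $N(\Delta\pi^2/9,\pi^2/9)$ in the two classes. Its limiting ROC curve is
$$\big(\Phi(z),\ \Phi(\pi\Delta/3-z)\big),$$
which lies strictly above the curve in (16). Since $S$ is $L$-Lipschitz, an improvement persists with a small fixed margin. Thus the range $o(p/\log^{10}p)$ is also optimal up to the logarithmic factor.

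**Example 11** (Some directions must be excluded). For the cube, take $\theta=(e_1+e_2)/\sqrt2$ and $\Delta=\sqrt6$. The rule in Example 9 with $m=2$ has specificity $1$ and sensitivity $3/4$. As the specificity of $R_z$ increases to $1$, its sensitivity decreases to $1/2$. This gap does not depend on $p$.

## 6. Conclusion

For two translates of a high-dimensional log-concave law in a typical direction, the parallel structure found for margins in [2] holds asymptotically for the true error rates. The SVM with a moving intercept matches every hyperplane, and also every nonlinear rule whose width is below a critical order. Up to logarithmic factors, that order is $\sqrt p$ in general, and $p$ for smooth laws or fixed margins.

The results are asymptotic, and neither the powers of $\log p$ nor the outer square root in (3) are claimed to be optimal. They require a common shape for the two populations, and Theorem 8 requires $n/p\to\infty$. The exact logarithmic order of the critical width, and the case of samples of size proportional to $p$, are left open.

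## References

[1] C. Cortes, V. Vapnik, Support-vector networks, Machine Learning 20 (1995) 273–297.

[2] E. Carrizosa, B. Martin-Barragan, Two-group classification via a biobjective margin maximization model, European Journal of Operational Research 173 (2006) 746–761.

[3] G.R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis, Label-imbalanced and group-sensitive classification under overparameterization, arXiv:2103.01550, 2021.

[4] J. Lyu, K. Zhou, Y. Zhong, A statistical theory of overfitting for imbalanced classification, arXiv:2502.11323, 2025.

[5] T.W. Anderson, R.R. Bahadur, Classification into two multivariate normal distributions with different covariance matrices, Annals of Mathematical Statistics 33 (1962) 420–431.

[6] F.R. Bach, D. Heckerman, E. Horvitz, Considering cost asymmetry in learning classifiers, Journal of Machine Learning Research 7 (2006) 1713–1741.

[7] P. Diaconis, D. Freedman, Asymptotics of graphical projection pursuit, Annals of Statistics 12 (1984) 793–815.

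[8] B. Klartag, A central limit theorem for convex sets, Inventiones Mathematicae 168 (2007) 91–131.

[9] B. Klartag, Power-law estimates for the central limit theorem for convex sets, Journal of Functional Analysis 245 (2007) 284–310.

[10] G. Reeves, Conditional central limit theorems for Gaussian projections, arXiv:1612.09252, 2016.

[11] B. Klartag, Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals, arXiv:2610.16740, 2026.

[12] M. Arnese, D. Lacker, Approximate independence of typical marginals of high-dimensional probability measures, arXiv:2611.07460, 2026.

[13] P. Hall, K.-C. Li, On almost linearity of low dimensional projections from high dimensional data, Annals of Statistics 21 (1993) 867–889.

[14] H. Leeb, On the conditional distributions of low-dimensional projections from high-dimensional data, Annals of Statistics 41 (2013) 464–483.

[15] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica (2023), Paper 4.

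[16] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, Journal of Functional Analysis 22 (1976) 366–389.

[17] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms 30 (2007) 307–358.

[18] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geometric and Functional Analysis 23 (2013) 532–569.

[19] B. Klartag, J. Lehec, Isoperimetric inequalities in high-dimensional convex sets, arXiv:2406.01324, 2024.

[20] B. Klartag, J. Lehec, Thin-shell bounds via parallel coupling, arXiv:2507.15495, 2025.

[21] J.A. Tropp, Freedman's inequality for matrix martingales, Electronic Communications in Probability 16 (2011) 262–270.

[22] D. Mikulincer, Y. Shenfeld, The Brownian transport map, Probability Theory and Related Fields 190 (2024) 379–444.

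[23] R. Eldan, J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, in: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 2116, Springer, 2014, pp. 107–122.

[24] P. Bizeul, B. Klartag, Distances between non-symmetric convex bodies: Optimal bounds up to polylog factors, preprint, 2025.

[25] L. Devroye, G. Lugosi, Combinatorial Methods in Density Estimation, Springer, New York, 2001.
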